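\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newenvironment{proofof}[1]{\par\medskip\noindent\textit{Proof of #1:}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{Contraction-Aware Reinforcement Learning Is Exponentially Stable Uniformly in the Discount Factor and the Sampling Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control contraction metric (CCM) certifies that some policy tracks a reference at an exponential rate $\lambda$. Contraction-aware reinforcement learning (RL) turns the metric into a bounded reward and optimizes the discounted return. For this reward, exponential stability of the optimal policy has been established only for small discount factors. Related results for Lyapunov rewards have an overshoot that diverges under fast sampling, or assume that the optimal feedback is Lipschitz.
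We prove that every optimal policy tracks at the full rate $\lambda$, from the whole certified region, with an overshoot independent of both the discount factor $\gamma\in(0,1]$ and the sampling period. Beyond smoothness, we require only that the actuation matrix have uniformly full column rank along the reference and that the reference control stay uniformly inside a convex control set. For small sampling periods, the bound tolerates model error and inexact optimization with a uniform linear gain. It also holds in continuous time, with no regularity of the optimal feedback. Two planar examples show that neither the rank condition nor the interior condition can be dropped: without either one, the worst overshoot at sampling period $h$ has the exact order $(1-\gamma \ee^{-2\lambda h})^{-1/2}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A path-tracking policy for a nonlinear system should keep the cumulative error small, and its error should obey a bound that is known before deployment. Contraction theory \cite{lohmiller} and control contraction metrics (CCMs) \cite{manchester} supply such a bound, while reinforcement learning (RL) targets the cumulative error. Cho, Tsukamoto, and Tran \cite{carl} combine the two in contraction-aware RL (CARL), which maximizes the discounted sum of the rewards $1/(1+\|\delta x\|_M^2)$. Here $\|\delta x\|_M$ is the tracking error in a CCM of rate $\lambda$.

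They show that an optimal policy is asymptotically stabilizing for every discount factor $\gamma\in(0,1)$, and exponentially stabilizing if
\begin{equation}\label{eq:threshold}
\gamma<\ee^{2\tilde\lambda h}-1,
\end{equation}
where $h$ is the sampling period and $\tilde\lambda<\lambda$ \cite[Theorems 1 and 2]{carl}. For their target rate $\lambda=0.5$ and control frequencies of 10--20 Hz, this threshold is below $0.11$, whereas their policies are trained with $\gamma=0.99$. For rewards built from control Lyapunov functions, Olkin, Compton, and Ames \cite{olkin} obtain exponential bounds without \eqref{eq:threshold}, with an overshoot factor of at least
\begin{equation}\label{eq:overshoot}
(1-\gamma\ee^{-2\lambda h})^{-1/2}.
\end{equation}
However, if the planning horizon is fixed in seconds, so that $\gamma=\ee^{-\rho h}$, this factor grows like $h^{-1/2}$. The guarantee therefore weakens as the controller runs faster, and nothing of it remains in the limit.

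The obstacle is that the reward does not penalize control effort. Near the reference, a bounded control is enormous compared with the error, and a brief spike in the error costs almost nothing. An optimal policy will accept a tall spike if the spike buys a slightly better state afterward. Decay of the value function cannot exclude this behavior, and we show that it occurs under a valid CCM.

In this paper, we identify two natural conditions that exclude it. Our main idea is to show that every trajectory near the reference can itself be tracked within the control limits, even when its own control is saturated at all times. This makes the square root of the value function uniformly Lipschitz, which limits what a spike can buy. A tall spike can then be cut out at a profit.

\subsection{Contributions}
\begin{enumerate}
\item Under the hypothesis of \cite{carl} alone, we remove \eqref{eq:threshold} and recover the rate $\lambda$ despite the saturation of the reward (Theorem~\ref{thm:rate}).
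\item Our main result replaces \eqref{eq:overshoot} by a constant independent of $\gamma$ and $h$, and gives a uniform linear gain for model error and inexact optimization (Theorem~\ref{thm:main}).
\item We extend the bound to continuous time, allowing discontinuous and non-unique optimal controls (Theorem~\ref{thm:ct}). We also show that the order \eqref{eq:overshoot} is attained if the rank condition or the interior condition is removed (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:related} discusses earlier guarantees and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} states the main result, Section~\ref{sec:further} treats continuous time and sharpness, and Section~\ref{sec:conclusion} lists limitations. The proofs are in the Appendix.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and its induced norm, and $(a)_+=\max(a,0)$. Table~\ref{tab:notation} collects the recurring symbols.

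\begin{table}[ht]
\centering
\caption{Recurring symbols.}\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Symbol}&\textbf{Description}\\
\midrule
$h$, $t_k=kh$ & Sampling period and sampling times\\
$e_k=x_k-x_k^*$, $v_k=u_k-u_k^*$ & Deviations from the reference state and control\\
$C_k(x)$, $\phi$ & Squared tracking error and cost profile\\
$q=\ee^{-2\lambda h}$ & Certified one-step contraction factor\\
$\beta=\gamma q$, $\omega=1-\beta$ & Effective discount factor and normalization\\
$V_k$, $g_k$ & Normalized optimal cost and Bellman gap\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}

\subsection{Stability of Optimal Control}
For general costs, discounted optimal control is known to be stabilizing when $\gamma$ is close enough to one \cite{gaitsgory,postoyan}. Moldenhauer et al. \cite{moldenhauer} add plant--model mismatch, with an overshoot determined by the ratio of the value function to the stage cost. In our setting, the bound on that ratio gives \eqref{eq:overshoot} again.

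Large transients under a vanishing control penalty are known as peaking. They were studied for unconstrained linear regulators in \cite{jameson,francis}; see also \cite{sussmann}. Esteve-Yag\"ue et al. \cite{esteve} prove nonlinear exponential turnpike estimates by comparison with a trajectory that moves to the target, waits, and leaves. We borrow this form of comparison. Their analysis uses a control penalty and controllability, and we have neither.

\subsection{Learning with Lyapunov and Contraction Rewards}
Westenbroek et al. \cite{westenbroek} show that shaping the cost with a control Lyapunov function gives asymptotic stability at small discount factors. Zinage et al. \cite{zinage} bound the tracking error of a learned policy under the condition that this policy satisfies a contraction inequality.

Apart from \cite{carl}, the closest work is \cite{olkin}, which treats a neighborhood of an equilibrium. Its cost also penalizes violations of the Lyapunov decrease, but its bounds do not depend on the weight of that term. For an unsaturated cost, \cite[Theorem 2]{olkin} gives the rate $\lambda$ for every $\gamma\in(0,1)$, with the overshoot \eqref{eq:overshoot}. For a saturating cost, \cite[Theorem 3]{olkin} gives a slower rate under a further condition linking $\gamma$ to the size of the region. The disturbance gain in \cite[Corollary 1]{olkin} comes from an unspecified modulus of continuity. The continuous-time exponential bound \cite[Theorem 1]{olkin} assumes a locally Lipschitz optimal closed loop. This already fails for $\dot x=u$, $|u|\le1$, with Lyapunov function $x^2$, where the optimal feedback is $-\operatorname{sign}x$.

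\section{Preliminaries}\label{sec:prelim}

\subsection{Dynamical System}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+B(x)u,\qquad x\in\R^n,\quad u\in\mc U,
\end{equation}
where $\mc U\subset\R^m$ is compact and $B$ has columns $b_1,\dots,b_m$. Policies are optimized on the sampled model
\begin{equation}\label{eq:model}
x_{k+1}=F_k(x_k,u_k)=x_k+hG_k(x_k,u_k),\qquad G_k(x,u)=f(x)+B(x)u+hE_k(x,u),
\end{equation}
with $f$, $B$, and $E_k$ continuous. The Euler simulator of \cite{carl} has $E_k=0$, and other choices describe Runge--Kutta schemes or exact zero-order hold. We fix a reference $(x_k^*,u_k^*)_{k\ge0}$ satisfying \eqref{eq:model}. A solution of \eqref{eq:model} with controls in $\mc U$ is called \emph{nominal}. The policy is deployed on
\begin{equation}\label{eq:true}
x_{k+1}=F_k(x_k,u_k)+hd_k,
\end{equation}
where $d_k$ collects disturbances and model error, and may depend on the state and the control.

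\subsection{Contraction Metrics}
Let $M(x)$ be continuous and symmetric, with $\underline mI\preceq M(x)\preceq\overline mI$ and $\underline m>0$. A feedback with Jacobian $K$ is contracting at rate $\lambda$ in this metric if
\begin{equation}\label{eq:ccm}
\dot M+M(A+BK)+(A+BK)^\top M+2\lambda M\preceq0,\qquad A=Df+\textstyle\sum_iu_iDb_i.
\end{equation}
We let $C_k(x)$ be either the squared geodesic distance from $x$ to $x_k^*$, as in the analysis of \cite{carl}, or $(x-x_k^*)^\top M(x)(x-x_k^*)$, as in its implementation. All results hold for both choices. Along a trajectory we write $\|\delta x(t_k)\|_M^2=C_k(x_k)$. As in \cite{carl}, stability always refers to this distance from the reference.

\subsection{Reinforcement Learning}
Maximizing the CARL return is the same as minimizing the discounted sum of $\phi(C_k)$ with $\phi(c)=c/(1+c)$. We allow any $\phi\in C^1[0,\infty)$ with $\phi(0)=0$ and $0<\phi'\le1$, which includes $c$ and $1-\ee^{-c}$. For $\gamma\in(0,1]$, and with $q,\beta,\omega$ as in Table~\ref{tab:notation}, the normalized optimal cost is
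\begin{equation}\label{eq:value}
V_k(x)=\min\ \omega\sum_{j\ge0}\gamma^j\phi\big(C_{k+j}(x_{k+j})\big)\in[0,\infty],
\end{equation}
where the minimum is over nominal trajectories with $x_k=x$. It is attained because the cost is lower semicontinuous on the compact set $\mc U^{\mathbb N}$. The Bellman equation is
\begin{equation}\label{eq:bellman}
V_k(x)=\omega\phi(C_k(x))+\gamma V_k^+(x),\qquad V_k^+(x)=\min_{u\in\mc U}V_{k+1}(F_k(x,u)).
\end{equation}

The \emph{Bellman gap} of a control $u_k\in\mc U$ at $x_k$ is $g_k=V_{k+1}(F_k(x_k,u_k))-V_k^+(x_k)\ge0$. We call a solution of \eqref{eq:true} \emph{$\varepsilon$-optimal} if
\begin{equation}\label{eq:epsopt}
\sum_{k\ge0}(g_k-h\varepsilon^2)_+\le\varepsilon^3 .
\end{equation}
This permits a persistent gap of $\varepsilon^2$ per unit time, together with occasional larger gaps. Every optimal policy for \eqref{eq:model} produces $0$-optimal solutions of \eqref{eq:true}, whatever the disturbance. Under the hypotheses of our theorems, the proofs show that all values encountered are finite.

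\section{Main Result: Uniform Exponential Stability of CCM-Conditioned Policies}\label{sec:main}

Our standing hypothesis is the sampled contraction inequality of \cite[Assumption 1]{carl}. We need it only in a tube around the reference.

\begin{assumption}\label{as:ccm}
There are $\lambda,\bar c\in(0,\infty)$ such that, whenever $C_k(x)\le\bar c$, some $u\in\mc U$ satisfies $C_{k+1}(F_k(x,u))\le qC_k(x)$, where $q=\ee^{-2\lambda h}$.
\end{assumption}

\subsection{The Full Contraction Rate for Every Discount Factor}
The arguments of \cite{carl,olkin} compare the value with a multiple of the stage cost, which loses rate when $\phi$ saturates. We compare it instead with the cost of contracting at exactly the certified rate,
\begin{equation}\label{eq:Phi}
\Phi(w)=\omega\sum_{j\ge0}\gamma^j\phi(q^jw)\le w .
\end{equation}

\begin{lemma}\label{lem:compare}
\emph{(Nonlinear Comparison).} Let Assumption~\ref{as:ccm} hold and let $w\in[0,\bar c]$. If $C_k(x)\le w$, then $V_k(x)\le\Phi(w)$. If $V_k(x)\le\Phi(w)$, then $V_k^+(x)\le\Phi(qw)$.
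\end{lemma}

\begin{theorem}\label{thm:rate}
\emph{(Full Contraction Rate).} Let Assumption~\ref{as:ccm} hold. For every $h>0$ and $\gamma\in(0,1]$, every optimal nominal trajectory with $C_0(x_0)\le\bar c$ satisfies
\begin{equation}\label{eq:envelope}
\phi(C_k(x_k))\le\sum_{j\ge0}\gamma^j\phi\big(q^{k+j}C_0(x_0)\big)\le\frac{\ee^{-2\lambda t_k}}{\omega}\,C_0(x_0),\qquad k\ge0 .
\end{equation}
\end{theorem}

The proof is unchanged if states are restricted to a compact set, as in \cite{carl}. If $C_k\le c_{\max}$ on that set, then for the CARL reward
\[
\|\delta x(t_k)\|_M\le\sqrt{(1+c_{\max})/\omega}\;\ee^{-\lambda t_k}\|\delta x(t_0)\|_M .
\]
Theorem~\ref{thm:rate} also explains \eqref{eq:threshold}. If $\phi(q^jC_0)\le\tilde q^{\,j}\phi(C_0)$ with $\tilde q=\ee^{-2\tilde\lambda h}$, as in \cite[Lemma 2]{carl}, then \eqref{eq:envelope} gives $\phi(C_1)\le\tilde q(1-\gamma\tilde q)^{-1}\phi(C_0)$. This factor is below one exactly under \eqref{eq:threshold}. Thus the threshold ensures a monotone decrease, but exponential stability does not require it.

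\subsection{Uniform Overshoot and Robustness}
Theorem~\ref{thm:rate} still contains the factor \eqref{eq:overshoot}. To remove it we use the following conditions.

\begin{assumption}\label{as:reg}
There is $L\ge1$, with $1/L\le\lambda\le L$, such that the following hold for all $k$.
\begin{enumerate}
\item[(i)] \emph{Smoothness.} The maps $f,B$ are $C^2$ and $M,E_k$ are $C^1$. The derivatives $Df$, $D^2f$, $DB$, $D^2B$, $DM$, $DE_k$ are bounded by $L$. Also $|u|\le L$ on $\mc U$, $|B(x_k^*)|\le L$, and $|x_{k+1}^*-x_k^*|\le Lh$.
\item[(ii)] \emph{Rank condition.} $|B(x_k^*)w|\ge|w|/L$ for all $w\in\R^m$.
\item[(iii)] \emph{Interior condition.} $\mc U$ is convex and contains the ball of radius $1/L$ about $u_k^*$.
\end{enumerate}
\end{assumption}

The plant may be underactuated and need not be controllable. The four simulated robots of \cite{carl} have constant actuation matrices that satisfy (ii). From now on, a \emph{constant} is a positive number depending only on $n,m,L,\underline m,\overline m,\bar c$, and $\phi$. In particular, constants do not depend on $\gamma$, on $h$, or on the reference.

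Adding a feedback correction to a saturated control is generally inadmissible. The next lemma shows that a trajectory driven by such a control can be tracked nonetheless.

\begin{lemma}\label{lem:track}
\emph{(Tracking under Saturation).} Under Assumptions~\ref{as:ccm} and~\ref{as:reg}, there are constants $h_0,\eta_0,\kappa_0$ with the following property for $h\le h_0$. Let $(x_k,u_k)_{k\ge a}$ be nominal, with $|e_k|\le\eta_0$ for all $k\ge a$, and let $|x_a'-x_a|\le\eta_0$. Then some nominal trajectory from $x_a'$ satisfies
\[
|x_k'-x_k|\le\kappa_0(1-\lambda h/4)^{k-a}|x_a'-x_a|,\qquad k\ge a .
\]
\end{lemma}

\begin{lemma}\label{lem:lip}
\emph{(Uniform Regularity of the Value).} Under Assumptions~\ref{as:ccm} and~\ref{as:reg}, there are constants $h_0,\eta_1,\kappa_1$ with the following property for $h\le h_0$ and $\gamma\in(0,1]$. If $V_k(x)\le\Phi(\bar c)$ and $|x'-x|\le\eta_1$, then
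\[
\sqrt{V_k(x')}\le\sqrt{V_k(x)}+\kappa_1|x'-x| .
\]
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
\emph{(Uniform Exponential Stability and Robustness).} Under Assumptions~\ref{as:ccm} and~\ref{as:reg}, there are constants $\mc K$ and $h_0$ with the following property for every $\gamma\in(0,1]$ and $h\le h_0$. Consider any $\varepsilon$-optimal solution of \eqref{eq:true}, and put $\nu=\varepsilon+\sup_k|d_k|$. If $\|\delta x(t_0)\|_M+\mc K\nu\le\sqrt{\bar c}$, then
\begin{equation}\label{eq:main}
\|\delta x(t_k)\|_M\le\mc K\Big(\ee^{-\lambda t_k}\|\delta x(t_0)\|_M+\nu\Big),\qquad k\ge0 .
\end{equation}
For $\nu=0$, the conclusion holds for every $h\in(0,1]$.
\end{theorem}

Up to the factor $\mc K$, an optimal policy therefore keeps the error bound of the contracting policy at every planning horizon. The rate and the linear disturbance gain are best possible. Indeed, for the exactly sampled plant $\dot x_1=-\lambda x_1$, $\dot x_2=-\lambda x_2+u$, no policy can speed up $x_1$ or remove the offset that a constant disturbance causes in it.

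The theorem also applies to policies whose return is nearly optimal. Suppose that the normalized cost of a nominal trajectory exceeds $V_0(x_0)$ by at most $\Delta$. Telescoping \eqref{eq:bellman}, as in the performance difference identity \cite{kakade}, gives $\sum_{j<k}\gamma^{j+1}g_j\le\Delta$. We may continue the trajectory optimally after step $k$, so Theorem~\ref{thm:main} bounds the error at step $k$ with
\begin{equation}\label{eq:return}
\nu=(\gamma^{-k}\Delta)^{1/3}.
\end{equation}
Likewise, a conformal bound on $\sup_k|d_k|$ of the kind used in \cite[Theorem 3]{carl}, if valid for the deployed policy and small enough for Theorem~\ref{thm:main}, yields \eqref{eq:main} at all times simultaneously with the same probability.

\section{Further Results: Continuous Time and Sharpness}\label{sec:further}

\subsection{Continuous Time}
Since $\mc K$ does not depend on $h$, the estimate survives the limit $h\to0$. By \eqref{eq:return}, it holds for every continuous-time minimizer, including those that are not limits of sampled minimizers.

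\begin{theorem}\label{thm:ct}
\emph{(Exponential Stability in Continuous Time).} Let $(x^*,u^*)$ solve \eqref{eq:plant} with $|\dot x^*|\le L$. Let Assumption~\ref{as:reg} hold, with the conditions on the reference imposed at every $t\ge0$. Suppose that, from every time $t$ and state with $\|\delta x(t)\|_M^2\le\bar c$, some admissible control with $|u-u^*|\le L|x-x^*|$ achieves $\|\delta x(t+s)\|_M\le\ee^{-\lambda s}\|\delta x(t)\|_M$ for all $s\ge0$.

Then there is a constant $\mc K$ with the following property. For every $\rho\ge0$ and every initial state with $\|\delta x(0)\|_M^2<\bar c$, each minimizer of $\int_0^\infty\ee^{-\rho t}\phi(\|\delta x(t)\|_M^2)\,dt$ over measurable controls with values in $\mc U$ satisfies
\[
\|\delta x(t)\|_M\le\mc K\ee^{-\lambda t}\|\delta x(0)\|_M,\qquad t\ge0 .
\]
\end{theorem}

The gain bound in this statement concerns the contracting policy only. Nothing is assumed about the optimal control.

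\subsection{The Rank and Interior Conditions Cannot Be Dropped}
Let $\Omega$ be the rotation of the plane by $\pi/2$, and consider
\begin{align}
\dot x&=-x+u, & \mc U&=\{u\in\R^2:|u|\le1\},\label{eq:exA}\\
\dot x&=-x+(1,0)^\top+u\,\Omega x, & \mc U&=[-1,1].\label{eq:exB}
\end{align}
Both plants satisfy \eqref{eq:ccm} for every $u$, with $M=I$, $K=0$, and $\lambda=1$.

\begin{theorem}\label{thm:lower}
\emph{(Peaking of Optimal Policies).} Take either plant, with Euler sampling, $M=I$, and the CARL reward. For every $h\in(0,1/2]$ and $\gamma\in(0,1]$, there is a reference satisfying Assumption~\ref{as:ccm} with $\lambda=1$ and Assumption~\ref{as:reg}(i) with $L=3$, and there are arbitrarily small initial errors $e_0\ne0$, such that every optimal nominal trajectory satisfies
\[
\sup_k|e_k|\ge\frac{|e_0|}{60\sqrt{1-\gamma\ee^{-2h}}} .
\]
For \eqref{eq:exA} the rank condition also holds with $L=3$, and for \eqref{eq:exB} the interior condition does.
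\end{theorem}

For small initial errors, Theorem~\ref{thm:rate} matches this lower bound up to the numerical factor. Hence the hypothesis of \cite{carl} alone cannot give a uniform overshoot, even when one of the two conditions is added.

\section{Conclusions}\label{sec:conclusion}
Optimizing a CCM-conditioned reward preserves the certified contraction rate at every discount factor. Under the rank and interior conditions, the overshoot and the robustness gain also stay bounded as the sampling period vanishes. If either condition is removed, optimal policies can peak.

The analysis has several limitations. We have not optimized $\mc K$, so Theorem~\ref{thm:rate} may give the smaller number at a moderate sampling period. The metric must be valid for the model used in training. Theorem~\ref{thm:main} does not treat hard state constraints, and it does not claim that two closed-loop trajectories contract toward each other at every step. We do not know whether convexity of $\mc U$ is needed. Entropy-regularized objectives and randomly revealed references remain to be studied.

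\appendices
\section{Omitted Proofs}

\begin{proofof}{Lemma~\ref{lem:compare}}
If $C_k(x)\le w$, repeated use of Assumption~\ref{as:ccm} gives a trajectory with $C_{k+j}\le q^jw$. Hence $V_k(x)\le\Phi(w)$.

Now let $V_k(x)\le\Phi(w)$. If $C_k(x)\le w$, Assumption~\ref{as:ccm} and the first claim give $V_k^+(x)\le\Phi(qw)$. If $C_k(x)>w$, then \eqref{eq:bellman} gives
\[
\gamma V_k^+(x)=V_k(x)-\omega\phi(C_k(x))\le\Phi(w)-\omega\phi(w)=\gamma\Phi(qw).
\]
This second case does not require $x$ to lie in the tube.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:rate}}
Along an optimal trajectory, $V_{k+1}(x_{k+1})=V_k^+(x_k)$. Lemma~\ref{lem:compare} and induction give $\omega\phi(C_k(x_k))\le V_k(x_k)\le\Phi(q^kC_0(x_0))$. Now use \eqref{eq:Phi}.
\end{proofof}

\subsection*{Conventions and elementary estimates}
Until the end of the proof of Theorem~\ref{thm:main}, both assumptions hold and $h\le h_0\le1$. We decrease the constant $h_0$ finitely many times. The notations $X\lesssim Y$ and $X=O(Y)$ mean $X\le\kappa Y$ and $|X|\le\kappa Y$ for a constant $\kappa$. We often use
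\begin{equation}\label{eq:omega}
\omega\ge1-\sqrt q\gtrsim h,\qquad \omega\sum_{j\ge0}\beta^j=1 .
\end{equation}

Write $e=x-x_k^*$ and $|\xi|_k^2=\xi^\top M(x_k^*)\xi$. Both choices of $C_k$ satisfy $\underline m|e|^2\le C_k(x)\le\overline m|e|^2$, and $C_k(x)=|e|_k^2+o(|e|^2)$ as $e\to0$. On any ball of constant radius about $x_k^*$, the function $\sqrt{C_k}$ is $O(1)$-Lipschitz. This follows from the triangle inequality for the first choice, and from $|\nabla C_k|\lesssim|e|$ for the second. Since $\phi'$ is bounded below on bounded intervals, on such a ball we also have $\phi(C_k)\gtrsim|e|^2$, and $\sqrt{\phi(C_k)}$ is $O(1)$-Lipschitz.

Define
\begin{gather*}
B_k=B(x_k^*),\qquad B_k^\dagger=(B_k^\top B_k)^{-1}B_k^\top,\qquad \Pi_k=I-B_kB_k^\dagger,\\
\mc D_k(w)=\textstyle\sum_iw_iDb_i(x_k^*),\qquad A_k=Df(x_k^*)+\mc D_k(u_k^*).
\end{gather*}
All of these are $O(1)$. Moreover, $B_k$, $B_k^\dagger$, $\Pi_k$, $\mc D_k$, and $M(x_k^*)$ change by $O(h)$ per step. Subtracting the reference from \eqref{eq:true} gives, for every $h\le1$,
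\begin{equation}\label{eq:err}
e_{k+1}-e_k=hB_kv_k+h\,O(|e_k|+h|v_k|+|d_k|).
\end{equation}
For small $h$, the rank condition then yields
\begin{equation}\label{eq:hv}
h|v_k|\lesssim|e_k|+|e_{k+1}|+|d_k|.
\end{equation}
Since $\Pi_kB_k=0$, the unactuated component $y_k=\Pi_ke_k$ satisfies
\begin{equation}\label{eq:slow}
|y_{k+1}-y_k|\lesssim h\,(|e_k|+|e_{k+1}|+|d_k|).
\end{equation}

We need two auxiliary lemmas. The first is a crude bound on optimal trajectories.

\begin{lemma}\label{lem:crude}
\emph{(Boundedness and Uniform Attraction).} If $V_k(x)\le\Phi(\bar c)$, every optimal nominal trajectory from $x_k=x$ has $|e_j|=O(1)$ for all $j\ge k$. For each constant $\eta$ there is a constant $T$ such that $|e_j|\le\eta$ whenever $t_j\ge t_k+T$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:crude}}
By \eqref{eq:err}, $|e_{j+1}-e_j|\le\kappa h(1+|e_j|)$ for a constant $\kappa$, and we may assume $\kappa h\le1/2$. Hence $\mu_j=\min(|e_j|,1)$ satisfies $\mu_{j+1}\ge\mu_j-2\kappa h$. It follows that $\mu_{j+i}\ge\mu_j/2$ for $0\le i\le N=\lfloor\mu_j/(4\kappa h)\rfloor$. Because $\gamma\ge\beta$ and $\beta^{N+1}\le q^{N+1}\le\ee^{-\lambda\mu_j/(2\kappa)}$,
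\[
V_j(x_j)\ge(1-\beta^{N+1})\,\phi(\underline m\mu_j^2/4)\gtrsim\mu_j^3 .
\]
Lemma~\ref{lem:compare} gives $V_j(x_j)\le q^{j-k}\bar c$, which proves the second claim. For the first, take $\eta=1/2$ and iterate $1+|e_j|\le\ee^{2\kappa h}(1+|e_{j+1}|)$ backward over a time interval of constant length.
\end{proofof}

The second lemma extracts a bounded linear gain from Assumption~\ref{as:ccm}. It is a sampled, quantitative form of the Finsler lemma argument familiar from CCM design \cite{manchester}.

\begin{lemma}\label{lem:gain}
\emph{(Bounded Stabilizing Gain).} There are matrices $K_k=O(1)$ such that, for all $\xi\in\R^n$,
\[
|\xi+h(A_k+B_kK_k)\xi|_{k+1}\le(1-\lambda h/2)|\xi|_k .
\]
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:gain}}
Let $\tilde A=A_k+O(h)$ and $\tilde B=B_k+O(h)$ be the Jacobians of $G_k$ at $(x_k^*,u_k^*)$, and write $\xi'=(I+h\tilde A)\xi$. Apply Assumption~\ref{as:ccm} at $x_k^*+s\xi$ and let $s\downarrow0$ with $h$ fixed. By \eqref{eq:hv}, the ratio $(u-u_k^*)/s$ stays bounded, so it converges to some $w$ along a subsequence. In the limit,
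\begin{equation}\label{eq:linccm}
|\xi'+h\tilde Bw|_{k+1}^2\le q|\xi|_k^2 .
\end{equation}

Put $Z=(\tilde B^\top M(x_{k+1}^*)\tilde B)^{-1}\tilde B^\top M(x_{k+1}^*)=O(1)$. Then $P=\tilde BZ$ is the $|\cdot|_{k+1}$-orthogonal projector onto the range of $\tilde B$. The expression
\[
Q(\xi')=h^{-1}\big(|\xi'|_{k+1}^2-q|\xi|_k^2\big)
\]
is a quadratic form in $\xi'$ with $O(1)$ coefficients. By \eqref{eq:linccm}, it is nonpositive on $\ker P$. Hence, for constants $\kappa$ and $\mu\ge\kappa^2/\lambda$,
\[
Q(\xi')\le Q(\xi')-Q(\xi'-P\xi')\le\kappa|P\xi'|_{k+1}|\xi|_k\le\mu|P\xi'|_{k+1}^2+\tfrac\lambda4|\xi|_k^2 .
\]
Set $K_k=-\mu Z(I+h\tilde A)$. For $\mu h\le1$,
\[
|\xi'+h\tilde BK_k\xi|_{k+1}^2=q|\xi|_k^2+hQ(\xi')-(2\mu h-\mu^2h^2)|P\xi'|_{k+1}^2\le(q+\lambda h/4)|\xi|_k^2 .
\]
Finally, $\sqrt{q+\lambda h/4}=1-7\lambda h/8+O(h^2)$, and replacing $\tilde A,\tilde B$ by $A_k,B_k$ changes the map by $O(h^2)$.
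\end{proofof}

\subsection*{Regularity of the value function}

\begin{proofof}{Lemma~\ref{lem:track}}
We shrink the given trajectory slightly toward the reference, which frees enough control authority for a feedback correction. Put $\tau=\eta_0+h$. The implied constants below do not depend on $\eta_0$, provided that it is small.

First we prepare a change of variables, in the spirit of the Goh transformation \cite{goh}, that cancels the effect of $v_k$ on the linearization. Let $z_k=B_k^\dagger e_k$ and $S_k=I-\mc D_k(z_k)$. By \eqref{eq:err}, $z_{k+1}-z_k=hv_k+hO(\tau)$. Therefore
\begin{equation}\label{eq:S}
S_k=I+O(\eta_0),\qquad S_{k+1}-S_k=-h\mc D_k(v_k)+hO(\tau),
\end{equation}
and we may assume $|S_k|,|S_k^{-1}|\le2$.

Fix a constant $c\le1$ such that $|\zeta|_k\le c$ implies $|K_k\zeta|\le1/L$. With $\eta=|x_a'-x_a|$, which we may assume positive, define
\begin{gather*}
\theta_k=\frac{4\sqrt{\overline m}\,\eta}{c}(1-\lambda h/4)^{k-a},\qquad
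\xi_k=x_k'-x_k+\theta_ke_k,\qquad \zeta_k=S_k\xi_k,\\
u_k'=u_k-\theta_kv_k+K_k\zeta_k,\qquad x'_{k+1}=F_k(x_k',u_k').
\end{gather*}
Note that $\theta_k=O(\eta_0)$, so we may assume $\theta_k\le1$. We prove by induction that $|\zeta_k|_k\le c\theta_k$. For $k=a$ and small $\eta_0$, we have $|\zeta_a|_a\le2\sqrt{\overline m}(\eta+\theta_a\eta_0)\le c\theta_a$.

Suppose that the bound holds at $k$. The interior condition gives
\[
u_k'=(1-\theta_k)u_k+\theta_k\big(u_k^*+K_k\zeta_k/\theta_k\big)\in\mc U .
\]
Both $x_k'-x_k$ and $u_k'-u_k$ are $O(\theta_k)$. On the segment from $(x_k,u_k)$ to $(x_k',u_k')$, the Jacobians of $G_k$ are $A_k+\mc D_k(v_k)+O(\tau)$ and $B_k+O(\tau)$. Thus
\[
G_k(x_k',u_k')-G_k(x_k,u_k)=(A_k+\mc D_k(v_k))\xi_k-\theta_kB_kv_k+B_kK_k\zeta_k+O(\tau\theta_k).
\]
By \eqref{eq:err}, we also have $\theta_{k+1}e_{k+1}-\theta_ke_k=h\theta_kB_kv_k+hO(\tau\theta_k)$. The terms $h\theta_kB_kv_k$ cancel in the increment of $\xi_k$, leaving
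\[
\xi_{k+1}-\xi_k=h(A_k+\mc D_k(v_k))\xi_k+hB_kK_k\zeta_k+hO(\tau\theta_k).
\]
Now $\zeta_{k+1}-\zeta_k=(S_{k+1}-S_k)\xi_k+S_{k+1}(\xi_{k+1}-\xi_k)$. By \eqref{eq:S}, the terms $h\mc D_k(v_k)\xi_k$ cancel as well, so
\[
\zeta_{k+1}=\zeta_k+h(A_k+B_kK_k)\zeta_k+hO(\tau\theta_k).
\]
Lemma~\ref{lem:gain} gives $|\zeta_{k+1}|_{k+1}\le(1-\lambda h/2+O(\tau)h)\,c\theta_k$. This is at most $c\theta_{k+1}$ once $\eta_0$ and $h_0$ are small constants, which completes the induction. The lemma follows from $x_k'-x_k=O(\theta_k)$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:lip}}
Let $(x_j,u_j)_{j\ge k}$ be optimal from $x$, and put $\eta=|x'-x|$. By Lemma~\ref{lem:crude}, there is $a\ge k$ with $t_a-t_k=O(1)$ such that $|e_j|\le\eta_0$ for all $j\ge a$. Starting from $x'$, apply the controls $u_j$ for $k\le j<a$. By Gronwall's inequality, the two trajectories stay within $O(\eta)$ of each other. For small $\eta_1$ we can then continue with Lemma~\ref{lem:track}, which gives
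\[
|x_j'-x_j|\lesssim\eta\,(1-\lambda h/4)^{j-k},\qquad j\ge k .
\]
Both trajectories stay within a constant distance of the reference, where $\sqrt{\phi(C_j)}$ is $O(1)$-Lipschitz. Minkowski's inequality applied to \eqref{eq:value} yields
\[
\sqrt{V_k(x')}\le\sqrt{V_k(x)}+O(\eta)\Big(\frac{\omega}{1-\gamma(1-\lambda h/4)}\Big)^{1/2}.
\]
The fraction is at most $8$, because $\omega\le1-\gamma+2\gamma\lambda h$.
\end{proofof}

\subsection*{Uniform stability}

\begin{proofof}{Theorem~\ref{thm:main}}
By taking $\mc K$ large, we may assume $\nu\le\min(1,\eta_1)$. Write $\ell_k=\phi(C_k(x_k))$ and $r_k=(g_k-h\varepsilon^2)_+$, so that $g_k\le h\nu^2+r_k$ and $\sum_kr_k\le\nu^3$. If $\nu=0$, read $r_k/\nu$ as zero.

\smallskip\emph{Step 1: Decay of the value.}
The derivative $\Phi'(w)=\omega\sum_j\beta^j\phi'(q^jw)$ is an average of values of $\phi'$, so $1\lesssim\Phi'\le1$ on $[0,\bar c]$. Hence $\Psi(s)=\sqrt{\Phi(s^2)}$ satisfies $s\lesssim\Psi(s)\le s$ and $\Psi'(s)\gtrsim1$ on $(0,\sqrt{\bar c}\,]$. For a constant $\Lambda\ge1$ chosen below, define
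\[
s_0=\|\delta x(t_0)\|_M+\Lambda\nu,\qquad s_{k+1}=\sqrt q\,s_k+(1-\sqrt q)\Lambda\nu+\Lambda r_k/\nu .
\]
If $\mc K\ge2\Lambda$, then
\[
\Lambda\nu\le s_k\le\sigma_k:=\ee^{-\lambda t_k}\|\delta x(t_0)\|_M+2\Lambda\nu\le\sqrt{\bar c}.
\]

We claim that $V_k(x_k)\le\Psi(s_k)^2$ for all $k$. For $k=0$ this is Lemma~\ref{lem:compare}. Suppose that it holds at $k$, and let $\hat x=F_k(x_k,u_k)$. Lemma~\ref{lem:compare} gives $V_{k+1}(\hat x)\le\Psi(\sqrt q\,s_k)^2+h\nu^2+r_k$. Since $\Psi(\sqrt q\,s_k)\gtrsim\nu$,
\[
\sqrt{V_{k+1}(\hat x)}+\kappa_1h\nu\le\Psi(\sqrt q\,s_k)+O(h\nu+r_k/\nu).
\]
On the other hand, \eqref{eq:omega} gives $\Psi(s_{k+1})-\Psi(\sqrt q\,s_k)\gtrsim\Lambda(h\nu+r_k/\nu)$. Neither implied constant depends on $\Lambda$, so we can fix $\Lambda$ such that
\[
\sqrt{V_{k+1}(\hat x)}+\kappa_1h\nu\le\Psi(s_{k+1}).
\]
Lemma~\ref{lem:lip} now applies at $\hat x$. Since $|x_{k+1}-\hat x|\le h\nu$, it proves the claim at $k+1$. It also gives $V_{k+1}(x_{k+1})\le V_{k+1}(\hat x)+2\kappa_1h\nu s_{k+1}$. Together with \eqref{eq:bellman}, this yields
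\begin{equation}\label{eq:diss}
V_k(x_k)\ge\omega\ell_k+\gamma V_{k+1}(x_{k+1})-O(h\sigma_k^2)-r_k .
\end{equation}
Because $V_k(x_k)\le\Phi(\bar c)$, Lemma~\ref{lem:crude} gives $|e_k|=O(1)$. Hence $\ell_k\gtrsim|e_k|^2$ and $|e_{k+1}-e_k|=O(h)$.

\smallskip\emph{Step 2: Bounds on the average error and on the unactuated component.}
Fix an index $k_0$ and put $\sigma=\sigma_{k_0}$. In Steps 2--4, all indices are at least $k_0$, so $V_k(x_k)\le\sigma^2$ and $|d_k|\le\sigma$. If $\sigma=0$, all errors vanish, so assume $\sigma>0$. We have $\sum_kr_k\le\sigma^3\lesssim\sigma^2$. Replace $\gamma$ by the smaller number $\beta$ in \eqref{eq:diss}, iterate, and use \eqref{eq:omega}. This gives
\begin{equation}\label{eq:avg}
\omega\sum_{j\ge0}\beta^j|e_{k+j}|^2\lesssim\sigma^2 .
\end{equation}
Summation by parts shows that
\[
y_k=\omega\sum_{j\ge0}\beta^jy_{k+j}-\sum_{j\ge0}\beta^{j+1}(y_{k+j+1}-y_{k+j}).
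\]
By \eqref{eq:omega}, \eqref{eq:slow}, \eqref{eq:avg}, and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ybound}
|y_k|\lesssim\omega\sum_{j\ge0}\beta^j(|e_{k+j}|+\sigma)\lesssim\sigma .
\end{equation}

\smallskip\emph{Step 3: Excursions are short.}
Let $H=\Gamma\sigma$, where $\Gamma\ge\max(1,\underline m^{-1/2})$ is a large constant that is fixed at the end of Step 4. Until then, implied constants do not depend on $\Gamma$. Suppose that $|e_k|>H$ at $N$ consecutive indices. Applying \eqref{eq:avg} at the first of them gives $1-\beta^N\lesssim\Gamma^{-2}$. Also $1-\beta^N\ge\omega N\beta^N$. Hence, for large $\Gamma$,
\begin{equation}\label{eq:short}
\gamma^N\ge\beta^N\ge\tfrac12,\qquad hN\lesssim\omega N\lesssim\Gamma^{-2},\qquad hN<1 .
\end{equation}
In particular, every excursion above $H$ ends.

\smallskip\emph{Step 4: Excursions are low.}
Let $a<b$ satisfy $|e_a|,|e_b|\le H$ and $|e_k|>H$ for $a<k<b$, with $N=b-a-1\ge1$. We show that $|e_k|\lesssim H$ for $a<k<b$. Put
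\[
\mc E=\sum_{a<k<b}|e_k|^2,\qquad J=\lceil L^2H/h\rceil .
\]
The definition of $\mc E$, together with \eqref{eq:avg} and \eqref{eq:short}, gives
\begin{equation}\label{eq:E}
NH\le\sum_{a<k<b}|e_k|\le\mc E/H,\qquad h\mc E\lesssim\omega\mc E\lesssim\sigma^2 .
\end{equation}
The main point is the implication
\begin{equation}\label{eq:claim}
b-a\ge2J\quad\Longrightarrow\quad\mc E\lesssim JH^2 .
\end{equation}

To prove it, we build a nominal competitor from $x_a'=x_a$. It removes the actuated part of the error, waits, and then approximately rejoins the original trajectory. Its controls are $u_k'=u_k^*+w_k$, where
\[
w_k=\begin{cases}
-B_a^\dagger e_a/(Jh), & a\le k<a+J,\\
0, & a+J\le k<b-J,\\
B_b^\dagger e_b/(Jh), & b-J\le k<b .
\end{cases}
\]
They are admissible, since $|w_k|\le LH/(Jh)\le1/L$. Write $e_k'=x_k'-x_k^*$.

Let $p_k$ start at $p_a=e_a$ and have increments $hB_aw_k$, $0$, and $hB_bw_k$ on the three blocks. Then $|p_k|\le2H$, we have $p_k=y_a$ on the middle block, and $p_b=y_a+e_b-y_b$. On the first block $|B_k-B_a||w_k|\lesssim Jh|w_k|\lesssim H$, and the same holds with $B_b$ on the last block. Also $h|w_k|\lesssim H$. Hence \eqref{eq:err} gives
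\[
e'_{k+1}-p_{k+1}=e_k'-p_k+h\,O(|e_k'-p_k|+H).
\]
Since $h(b-a)\le2hN<2$, Gronwall's inequality and \eqref{eq:short} yield
\begin{equation}\label{eq:follow}
|e_k'-p_k|\lesssim hNH\lesssim\sigma/\Gamma,\qquad a\le k\le b .
\end{equation}
Thus $|e_k'|\lesssim H$ on the two outer blocks. By \eqref{eq:ybound}, $|e_k'|\lesssim\sigma$ on the middle block. The normalized running cost of the competitor is therefore $O(\omega)(JH^2+N\sigma^2)$.

By \eqref{eq:slow}, \eqref{eq:E}, and \eqref{eq:follow}, the competitor misses $x_b$ by
\[
\eta:=|x_b'-x_b|\le|e_b'-p_b|+|y_a-y_b|\lesssim hNH+h\sum_{a\le k\le b}(|e_k|+\sigma)\lesssim\frac{h\mc E}{H}\lesssim\frac\sigma\Gamma .
\]
Since $\sigma\le\sqrt{\bar c}$, we have $\eta\le\eta_1$ for large $\Gamma$. Lemma~\ref{lem:lip} then gives
\[
V_b(x_b')-V_b(x_b)\lesssim\eta(\sigma+\eta)\lesssim\sigma h\mc E/H\lesssim\omega\mc E/\Gamma .
\]
The value $V_a(x_a)$ is at most the cost of the competitor, so
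\[
V_a(x_a)-\gamma^{b-a}V_b(x_b)\lesssim\omega\big(JH^2+N\sigma^2+\mc E/\Gamma\big).
\]
In the other direction, summing \eqref{eq:diss} gives
\[
V_a(x_a)-\gamma^{b-a}V_b(x_b)\ge\omega\sum_{a<k<b}\gamma^{k-a}\ell_k-O(hN\sigma^2)-\sigma^3 .
\]
By \eqref{eq:short}, the first term on the right is at least a constant multiple of $\omega\mc E$. Moreover, $\sigma^3\le H^3\le hJH^2$ and $N\sigma^2\le\mc E/\Gamma^2$. Combining the two inequalities and dividing by $\omega$, we obtain
\[
\mc E\lesssim JH^2+\mc E/\Gamma .
\]
For large $\Gamma$ the last term is absorbed, which proves \eqref{eq:claim}.

If $J=1$, then $b-a\ge2J$, and \eqref{eq:claim} gives $|e_k|^2\le\mc E\lesssim H^2$. If $J\ge2$, then $Jh\le2L^2H$. In this case $N\lesssim J$, either because $b-a<2J$ or by \eqref{eq:E} and \eqref{eq:claim}. Since each step has length $O(h)$, we get $|e_k|\le H+O(hN)\lesssim H$. We now fix $\Gamma$.

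\smallskip\emph{Step 5: Conclusion.}
Given $k$, take $k_0=\max(0,k-\lceil1/h\rceil)$, and suppose that $|e_k|>H$. Some index in $[k_0,k)$ has error at most $H$. If $k_0=0$, this holds because $|e_0|\le\sigma_0/\sqrt{\underline m}\le H$. If $k_0>0$, it follows from the last inequality in \eqref{eq:short}. Hence $k$ lies in an excursion of the kind treated in Step 4. In all cases,
\[
|e_k|\lesssim\sigma_{k_0}\le\ee^{2\lambda}\sigma_k ,
\]
which proves \eqref{eq:main} for $h\le h_0$.

Finally, let $\nu=0$ and $h_0\le h\le1$. Then $\omega\gtrsim1$, and Theorem~\ref{thm:rate} gives $\ell_k\lesssim\ee^{-2\lambda t_k}C_0(x_0)$. Thus $C_k(x_k)\le1$ after a constant time. Before that time, $|e_k|=O(1)$ by \eqref{eq:err} and Gronwall's inequality. Hence $C_k(x_k)\lesssim\ell_k$ for all $k$, and \eqref{eq:main} follows.
\end{proofof}

\subsection*{Continuous time and sharpness}

\begin{proofof}{Theorem~\ref{thm:ct}}
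\emph{Discretization.} For small $h$, let $\gamma=\ee^{-\rho h}$ and $x_k^*=x^*(t_k)$, and let $u_k^*$ be the average of $u^*$ over $[t_k,t_{k+1}]$. Let $E_k=O(1)$ be the vector, independent of $(x,u)$, for which this reference satisfies \eqref{eq:model}. Averaging preserves the interior condition because $\mc U$ is convex.

Take a state $x_k$ with $C_k(x_k)\le\bar c$, and follow the contracting control for one step. The error obeys
\[
\dot e=[f(x)-f(x^*)]+[B(x)-B(x^*)]u^*+B(x)(u-u^*).
\]
During the step, $e$, $\dot e$, and $u-u^*$ are $O(|e_k|)$. The two brackets change by $O(h|e_k|)$, and $B(x)$ changes by $O(h)$. Freezing these three quantities at $t_k$ and integrating gives exactly $F_k(x_k,\bar u)-x_{k+1}^*$, where $\bar u\in\mc U$ is the average control. The continuous and sampled endpoints therefore differ by $O(h^2|e_k|)$, so
\[
\sqrt{C_{k+1}(F_k(x_k,\bar u))}\le\big(\ee^{-\lambda h}+O(h^2)\big)\sqrt{C_k(x_k)} .
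\]
Thus Assumption~\ref{as:ccm} holds with a rate $\lambda_h=\lambda-O(h)$, and Assumption~\ref{as:reg} holds with $2L$ in place of $L$. Theorem~\ref{thm:main} applies with a single $\mc K$ for all small $h$ and all $\rho$. Also $\omega/h\to\rho+2\lambda$.

\emph{Comparison of costs.} The plant is affine in $u$, and $\mc U$ is compact and convex. Hence, if piecewise constant admissible controls converge weak-$*$ as $h\to0$, the limit is admissible and the sampled trajectories converge locally uniformly to its solution. The latter follows from the Arzel\`a--Ascoli theorem and uniqueness of solutions.

Let $u$ be a minimizer with cost $\mc J<\infty$, and write $C(t)=\|\delta x(t)\|_M^2$ along it. Applying weak-$*$ compactness and Fatou's lemma to the sampled minimizers gives
\[
\liminf_{h\to0}V_0(x_0)\ge(\rho+2\lambda)\mc J .
\]

Fix $t\ge0$ and $\Delta>0$. There is $T>t$ with $C(T)<\bar c$ and $\ee^{-\rho T}C(T)<\Delta$. For $\rho=0$, this follows from $\mc J<\infty$. For $\rho>0$, it suffices that $C(T)<\bar c$ for arbitrarily large $T$. If this failed, there would be $T_0$ with $C(T_0)=\bar c\le C(s)$ for all $s\ge T_0$. Switching to the contracting control at $T_0$ would then lower the cost, a contradiction.

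In the sampled model, apply the step averages of $u$ up to step $\lfloor T/h\rfloor$, and optimal controls afterward. By Lemma~\ref{lem:compare} and \eqref{eq:Phi}, the normalized cost of this trajectory has upper limit at most $(\rho+2\lambda)\mc J+\ee^{-\rho T}C(T)$. For small $h$, it therefore exceeds $V_0(x_0)$ by at most $\Delta$. Since $C(0)<\bar c$, Theorem~\ref{thm:main} applies with \eqref{eq:return} at step $\lfloor t/h\rfloor$ when $\Delta$ is small. Letting $h\to0$ gives
\[
\sqrt{C(t)}\le\mc K\Big(\ee^{-\lambda t}\sqrt{C(0)}+(\ee^{\rho t}\Delta)^{1/3}\Big).
\]
Now let $\Delta\to0$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:lower}}
Put $\vartheta=1-h\le\ee^{-h}$, $\omega'=1-\gamma\vartheta^2$, and $P=1/(60\sqrt\omega)$. For $h\le1/2$ we have $\omega'\le2\omega$ and $\omega'\le2(1-\gamma\vartheta)$. If $P\le1$, the claim holds at $k=0$ for the reference with $x_0^*=0$ and $u^*=0$. Assume $P>1$, and define the small angle $\alpha>0$ by $\sin(\alpha/2)=2\sqrt{\omega'}$. Then $\alpha\le6\sqrt\omega$, so $P\alpha\le1/10$.

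\emph{References.} Let
\[
\chi_k=\vartheta^kh(\cos\alpha,\sin\alpha)^\top+(1-\vartheta^k)(1,0)^\top,\qquad n_k=\chi_k/|\chi_k| .
\]
Then $h\le|\chi_k|\le1$. The polar angles $\alpha_k$ of $n_k$ decrease from $\alpha_0=\alpha$ toward $0$, and $\alpha_1\le\alpha/2$. For \eqref{eq:exA}, take $x_0^*=0$ and $u_k^*=-n_k$. For \eqref{eq:exB}, take $x_k^*=\chi_k$ and $u_k^*=0$. The error dynamics are, respectively,
\begin{equation}\label{eq:exerr}
e_{k+1}=\vartheta e_k+h(u_k+n_k),\qquad e_{k+1}=\vartheta e_k+hu_k\Omega(\chi_k+e_k).
\end{equation}
The choice $u_k=u_k^*$ verifies Assumption~\ref{as:ccm}. Both references stay in the unit disc, and the stated parts of Assumption~\ref{as:reg} follow directly.

Let $e_0=\eta n_1$ with $\eta\downarrow0$. In the rest of this proof, implied constants may depend on $h$ and $\gamma$, but not on $k$ or $\eta$.

\emph{A spike is cheap.} In both systems, a control can add any prescribed $O(\eta)$ multiple of $\Omega n_k$ to an error of size $O(\eta)$, up to a remainder $O(\eta^2)$. For \eqref{eq:exA}, move $u_k$ along the unit circle. For \eqref{eq:exB}, take $u_k=O(\eta)$. At step $0$, choose the multiple that makes the next error orthogonal to $n_1$, up to $O(\eta^2)$. Then
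\[
|e_1|=\vartheta\eta\cot(\alpha_0-\alpha_1)+O(\eta^2)\le\eta\cot(\alpha/2)+O(\eta^2).
\]
At step $1$, cancel the error up to $O(\eta^2)$, and use $u_k^*$ afterward. The unnormalized optimal cost is therefore at most
\begin{equation}\label{eq:cheap}
\frac{(1+o(1))\eta^2}{\sin^2(\alpha/2)}=\Big(\frac14+o(1)\Big)\frac{\eta^2}{\omega'} .
\end{equation}

\emph{Avoiding a spike is expensive.} Suppose that $|e_k|\le P\eta$ for all $k$. In both systems,
\[
n_k^\top(e_{k+1}-\vartheta e_k)\ge-O(\eta^2).
\]
For \eqref{eq:exA}, the left side is nonnegative because $|u_k|\le1$. For \eqref{eq:exB}, it equals $-e_k^\top(e_{k+1}-\vartheta e_k)/|\chi_k|$ by \eqref{eq:exerr}. Since $|n_{k+1}-n_k|\le\alpha_k-\alpha_{k+1}$,
\[
n_{k+1}^\top e_{k+1}\ge\vartheta\,n_k^\top e_k-(\alpha_k-\alpha_{k+1})P\eta-O(\eta^2).
\]
Also $n_0^\top e_0\ge(1-\alpha)\eta\ge(1-P\alpha)\eta$. Iterating gives
\[
|e_k|\ge n_k^\top e_k\ge(\vartheta^k-2P\alpha)\eta-O(\eta^2)\ge(\vartheta^k-\tfrac15)\eta-O(\eta^2).
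\]
Because $\omega'\sum_k\gamma^k\vartheta^{2k}=1$, the Cauchy--Schwarz inequality yields
\[
\Big(\omega'\sum_k\gamma^k|e_k|^2\Big)^{1/2}\ge\omega'\sum_k(\gamma\vartheta)^k|e_k|\ge\Big(1-\frac{\omega'}{5(1-\gamma\vartheta)}\Big)\eta-O(\eta^2)\ge\tfrac35\eta-O(\eta^2).
\]
Since $\phi(|e_k|^2)\ge|e_k|^2/(1+P^2\eta^2)$, the cost is at least $(9/25-o(1))\eta^2/\omega'$. For small $\eta$ this exceeds \eqref{eq:cheap}, so no such trajectory is optimal.
\end{proofof}

\end{document}
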